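\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\SCP}{\mathcal{P}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\dd}{\,\mathrm{d}}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}

\title{A Pathwise Proof of Convergence for Zero-Noise Mean-Field Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

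\begin{document}

\begin{abstract}
In the mean-field description of Adam, training moves a probability law on parameters, momenta, and second-moment variables.
Huffman and Cohen proved that, without noise, this law approaches the set of equilibria under a sharp condition on the two averaging rates.
Their argument develops an invariance principle for weak solutions of a continuity equation.
We give a short proof of the full theorem that works directly on the given solution.
The energy balance makes the product of force and momentum square integrable in time.
The squared momentum is a moving average of this product, so it tends to zero, and the force and the second-moment variable follow.
No limiting trajectories are needed, and the endpoint of the parameter range is not a special case.
The proof also shows that the momentum tends to zero almost surely.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

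The Adam optimizer \cite{KingmaBa2015} divides a moving average of the gradient by the square root of a moving average of its square.
For a very wide two-layer network, it is natural to follow the distribution of the neurons, each carrying its own two averages.
Huffman and Cohen \cite[Theorem~2.9]{HuffmanCohen2026} recently showed that, in a noiseless continuous-time model, this distribution approaches the set of equilibria.
Their theorem allows a force that is only bounded and continuous, assumes no moment of the initial second-moment variable, and covers a range of parameters that they prove to be optimal.

In this paper, we prove the same theorem, with the same hypotheses and all of its conclusions, by elementary estimates along sample paths.

\subsection{The mean-field equation}

Let $Q$ be an objective defined on laws of the parameter, and let $G(\nu,x)$ be its gradient at the law $\nu$ and the point $x$, called the \textit{force}.
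The position $X_t$, momentum $M_t$, and second-moment variable $V_t$ of a typical neuron satisfy
\begin{equation}\label{eq:adam}
	\dot X_t=-\frac{M_t}{a_t},
	\qquad
	\dot M_t=\rho_1(g_t-M_t),
	\qquad
	\dot V_t=\rho_2(g_t^2-V_t),
\end{equation}
where
\begin{equation*}
	g_t\defeq G(\Law(X_t),X_t),
	\qquad
	a_t\defeq\sqrt{V_t+\varepsilon}.
\end{equation*}
Here $\rho_1,\rho_2,\varepsilon>0$ are fixed, and operations on vectors act on each coordinate separately.
If the coordinates of $G$ are bounded by $K>0$, the parameter range in \cite{HuffmanCohen2026} is
\begin{equation}\label{eq:range}
	\rho_2\leq4\rho_1\left(1+\frac{\varepsilon}{K^2}\right).
\end{equation}

\subsection{Main contributions}

Like the earlier proof, ours starts from the energy
\begin{equation*}
	Q(\Law(X_t))+\frac1{2\rho_1}\EE\sum_{i=1}^d\frac{M_{t,i}^2}{a_{t,i}}.
\end{equation*}
It differs in three places.
\begin{enumerate}
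	\item \textit{The momentum is controlled through the product $g_tM_t$.}
	At the endpoint of \eqref{eq:range}, the dissipation of the energy can vanish while $M_t\neq0$.
	However, it always contains a positive multiple of $(g_tM_t)^2/a_t^3$, and
	\begin{equation}\label{eq:key}
		\frac{\mathrm d}{\mathrm dt}M_t^2=2\rho_1\bigl(g_tM_t-M_t^2\bigr).
	\end{equation}
	Thus $M_t^2$ is an exponential average of a square-integrable function, and it tends to zero almost surely.
	This one argument covers the whole parameter range.
	\item \textit{The force is read off from the momentum equation.}
	Once the particles slow down, $g_t$ is close to its average over $[t,t+1]$.
	That average tends to zero because $g_t=M_t+\dot M_t/\rho_1$.
	\item \textit{Large initial values of $V$ are handled by one substitution.}
	The energy can increase only through coordinates with $V_t>K^2$.
	Such a coordinate is decreasing, so we bound its total contribution by using $V_t$ as the variable of integration.
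\end{enumerate}

The first two points replace the invariance principle of \cite[Lemmas~4.1--4.5]{HuffmanCohen2026}.
That route introduces a continuity equation and extracts solutions defined on all of $\RR$ from time translates of the law.
It then needs stability of weak solutions, an enlarged class of test functions, lower semicontinuity of the dissipation, a rigidity lemma at the endpoint of \eqref{eq:range}, and an argument backward in time.
None of these steps occurs here.
The third point replaces the two auxiliary integrals in \cite[Section~3.2]{HuffmanCohen2026}.

Almost sure convergence of the momentum is an additional conclusion.
For Lipschitz forces, we obtain it for $g_t$ and $V_t$ as well, even without tightness (Corollary~\ref{cor:lipschitz}).
In \cite{HuffmanCohen2026}, such limits appear in Theorem~2.15, under a \L{}ojasiewicz inequality that also yields convergence of $X_t$ and rates.
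We do not revisit that separate theorem or the sharpness of \eqref{eq:range}.

\subsection{Related work}

\textit{Mean-field Adam.}
The proof in \cite{HuffmanCohen2026}, modeled on the invariance principle of Carrillo, Gvalani, and Wu \cite{CarrilloGvalaniWu2023}, is the only earlier proof of the theorem that we know.
We keep three of its ingredients: the weighted bound on the momentum in Lemma~\ref{lem:pathwise}(i) and its use for dominated convergence, the idea of treating the excess of $V_t$ over $K^2$ as an integrable error, and the final connectedness argument.
All three are proved below, and our proofs invoke no result of \cite{HuffmanCohen2026}.

\textit{Continuous-time Adam in finite dimensions.}
The energy comes from Belotto da Silva and Gazeau \cite{BelottoGazeau2020} and Barakat and Bianchi \cite{BarakatBianchi2021}, who work within the range $\rho_2\leq4\rho_1$.
Chakrabarti and Chopra \cite{ChakrabartiChopra2021} and Heredia \cite{Heredia2024} approach finite-dimensional models of Adam through Barb\u{a}lat's lemma.
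In particular, the integrability of the analogue of $(g_tM_t)^2/a_t^3$ is already noted, for $\rho_2<\rho_1$, in the proof of \cite[Theorem~2]{ChakrabartiChopra2021}, although it is not combined there with \eqref{eq:key}.

\textit{Direct arguments for damped systems.}
Showing first that the velocity vanishes and then that the gradient does is the classical plan for the heavy ball with friction \cite{AttouchGoudouRedont2000}.
That a stable linear filter sends a square-integrable input to an output tending to zero is standard in control theory \cite{DesoerVidyasagar1975}.
Our treatment of the force is a version, in probability, of the averaging proof of Barb\u{a}lat's lemma \cite{Barbalat1959,FarkasWegner2016}.

\subsection{Organization}

Section~\ref{sec:main} states the hypotheses and the theorem.
Section~\ref{sec:energy} proves the energy estimates, and Section~\ref{sec:proof} deduces convergence.

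\section{Model and main results}\label{sec:main}

This section recalls the setting of \cite{HuffmanCohen2026}.
Assumptions~\ref{asmp:objective} and~\ref{asmp:convergence} below are Assumptions~2.1 and~2.7 of that paper.

\subsection{Notation}

The state space is $E\defeq\RR^d\times\RR^d\times[0,\infty)^d$, with points $(x,m,v)$, and $\mu^x$ is the first marginal of a law $\mu$ on $E$.
We write $\SCP(S)$ for the probability laws on $S$ with the topology of weak convergence, denoted by $\Longrightarrow$.
The laws with a finite first moment form $\SCP_1(S)$, on which $\WW_1$ is the Wasserstein distance.
The distance $\dBL(\mu,\nu)$ is the supremum of $\lvert\int\varphi\dd\mu-\int\varphi\dd\nu\rvert$ over $1$-Lipschitz functions with $\lvert\varphi\rvert\leq1$.
Finally, $r_+\defeq\max\{r,0\}$.

Besides basic measure theory, we use three textbook facts.
For a closed subset $S$ of a Euclidean space, $\dBL$ metrizes $\SCP(S)$, and tight subsets of $\SCP(S)$ have compact closure (Prokhorov's theorem); see \cite[Chapter~11]{Dudley2002}.
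In a metric space, a decreasing sequence of nonempty compact connected sets has a nonempty connected intersection \cite[Section~6.1]{Engelking1989}.

\subsection{The dynamics and its solutions}

\begin{asmp}\label{asmp:objective}
	The maps $Q\colon\SCP_1(\RR^d)\to\RR$ and $G\colon\SCP(\RR^d)\times\RR^d\to\RR^d$ satisfy the following.
	\begin{enumerate}
		\item \textit{Boundedness and continuity.}
		$G$ is jointly continuous, and $K\defeq\sup_{\nu,x,i}\lvert G_i(\nu,x)\rvert$ is finite.
		\item \textit{Chain rule.}
		Let $Y_t=Y_0+\int_0^t\dot Y_s\dd s$ on a probability space $\Omega$, with $Y_0\in L^1(\Omega;\RR^d)$ and $\dot Y\in L^1((0,T)\times\Omega;\RR^d)$.
		Then
		\begin{equation*}
			Q(\Law(Y_t))-Q(\Law(Y_0))
			=\int_0^t\EE\bigl[G(\Law(Y_s),Y_s)\cdot\dot Y_s\bigr]\dd s,
			\qquad0\leq t\leq T.
		\end{equation*}
	\end{enumerate}
\end{asmp}

We consider a \textit{global characteristic solution} $Z=(X,M,V)$.
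This means that $(Z_t)_{t\geq0}$ is a jointly measurable process in $E$, and that almost every path is a locally absolutely continuous solution of \eqref{eq:adam}.
Put $\mu_t\defeq\Law(Z_t)$.
Since
\begin{equation}\label{eq:coupling}
	\dBL(\mu_t^x,\mu_s^x)\leq\EE\min\{2,\lvert X_t-X_s\rvert\},
\end{equation}
the curve $t\mapsto\mu_t^x$ is continuous.
In particular, $g$ is jointly measurable.

\subsection{Main result: qualitative convergence}

Set
\begin{equation*}
	\alpha\defeq\frac{\rho_2}{4\rho_1},
	\qquad
	\beta\defeq(\alpha-1)_+,
	\qquad
	p\defeq\min\left\{\frac12,\frac{2\rho_1}{\rho_2}\right\}.
\end{equation*}
The weighted moments of the momentum and the energy are
\begin{equation*}
	\mathcal A_r(\mu)\defeq\int_E\sum_{i=1}^d\frac{m_i^2}{(v_i+\varepsilon)^r}\dd\mu,
	\qquad
	\FF(\mu)\defeq Q(\mu^x)+\frac1{2\rho_1}\mathcal A_{1/2}(\mu).
\end{equation*}

\begin{asmp}\label{asmp:convergence}
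	The solution and the parameters satisfy the following.
	\begin{enumerate}
		\item \textit{Initial integrability.} $\EE\lvert X_0\rvert<\infty$ and $\mathcal A_p(\mu_0)<\infty$.
		\item \textit{Averaging rates.} $\beta K^2\leq\varepsilon$. For $K>0$, this is \eqref{eq:range}.
		\item \textit{Bounds along the trajectory.} $\inf_{t\geq0}Q(\mu_t^x)>-\infty$, and $(\mu_t^x)_{t\geq0}$ is tight.
	\end{enumerate}
\end{asmp}

\begin{defn}
	A law $\nu\in\SCP(\RR^d)$ is \textit{critical} if $G(\nu,\cdot)=0$ holds $\nu$-almost everywhere.
	We write $\mathcal C$ for the set of critical laws, $\mathcal S\defeq\{\nu\otimes\delta_0\otimes\delta_0:\nu\in\mathcal C\}$ for the set of \textit{equilibria}, and $\mathcal O$ for the closure of $\{\mu_t^x:t\geq0\}$ in $\SCP(\RR^d)$.
\end{defn}

Parts (i)--(iii) of the next statement are \cite[Theorem~2.9]{HuffmanCohen2026}, and part (iv) is the additional conclusion.

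\begin{thm}\label{thm:main}
	Under Assumptions~\ref{asmp:objective} and~\ref{asmp:convergence}, the following hold as $t\to\infty$.
	\begin{enumerate}
		\item The family $(\mu_t)_{t\geq0}$ is tight, all of its weak limit points lie in $\mathcal S$, and $\dBL(\mu_t,\mathcal S)\to0$.
		\item We have
		\begin{equation*}
			\mathcal A_p(\mu_t)\to0,
			\qquad
			\int_{\RR^d}\lvert G(\mu_t^x,x)\rvert^2\,\mu_t^x(\mathrm dx)\to0,
		\end{equation*}
		and $Q(\mu_t^x)$ and $\FF(\mu_t)$ converge to a common limit $q_\infty\in\RR$.
		\item If $\mathcal C\cap\mathcal O$ is totally disconnected, then $\mu_t\Longrightarrow\nu_\infty\otimes\delta_0\otimes\delta_0$ for some $\nu_\infty\in\mathcal C\cap\mathcal O$.
		\item $M_t\to0$ almost surely.
	\end{enumerate}
\end{thm}

The same proof gives more under the Lipschitz condition used for well-posedness in \cite{HuffmanCohen2026}.

\begin{cor}\label{cor:lipschitz}
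	Let Assumptions~\ref{asmp:objective} and~\ref{asmp:convergence} hold, except possibly for tightness.
	Suppose that, for some $L_G<\infty$,
	\begin{equation*}
		\lvert G(\nu,x)-G(\nu',x')\rvert\leq L_G\bigl(\WW_1(\nu,\nu')+\lvert x-x'\rvert\bigr),
		\qquad\nu,\nu'\in\SCP_1(\RR^d),\quad x,x'\in\RR^d.
	\end{equation*}
	Then $(M_t,g_t,V_t)\to0$ almost surely, and Theorem~\ref{thm:main}\textup{(ii)} holds.
\end{cor}

\section{Energy estimates}\label{sec:energy}

In this section, we show that the energy converges and that $g_tM_t$ is square integrable along almost every path.
Assumptions~\ref{asmp:objective} and~\ref{asmp:convergence} are in force from now on, but tightness is not used before Lemma~\ref{lem:force}.

\subsection{The pathwise identity}

We split the dissipation into a nonnegative part $D_t$ and an error $R_t$, and we bound the error by a function $H$ of the initial state.
These three random vectors are defined coordinatewise by
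\begin{gather*}
	D_t\defeq\frac{M_t^2}{a_t^3}\Bigl(\varepsilon+(1-\alpha)V_t+\beta(V_t-K^2)_++\alpha g_t^2\Bigr),
	\qquad
	R_t\defeq\frac{\beta M_t^2(V_t-K^2)_+}{a_t^3},\\
	H\defeq\frac{2M_0^2}{a_0^{2p}}+\frac{2K^2}{\varepsilon^p}.
\end{gather*}
The coordinates of $H$ are integrable because $\mathcal A_p(\mu_0)<\infty$.

\begin{lem}\label{lem:pathwise}
	Almost surely, the following hold in every coordinate.
	\begin{enumerate}
		\item For all $t\geq0$,
		\begin{equation*}
			V_t\leq\max\{V_0,K^2\},
			\qquad
			\lvert M_t\rvert\leq e^{-\rho_1t}\lvert M_0\rvert+K,
			\qquad
			M_t^2\leq Ha_t^{2p}.
		\end{equation*}
		\item For almost every $t\geq0$,
		\begin{equation}\label{eq:pathwise-energy}
			\frac{\mathrm d}{\mathrm dt}\frac{M_t^2}{2\rho_1a_t}=\frac{g_tM_t}{a_t}-D_t+R_t,
			\qquad
			D_t\geq\frac{\alpha(g_tM_t)^2}{a_t^3}.
		\end{equation}
		\item $\int_0^\infty R_t\dd t\leq CH$, where $C<\infty$ depends only on $\rho_1$, $\rho_2$, and $\varepsilon$.
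	\end{enumerate}
\end{lem}

\begin{proof}
	Fix a path and a coordinate.
	Since $0\leq g_t^2\leq K^2$,
	\begin{equation}\label{eq:v-inequality}
		-\rho_2V_t\leq\dot V_t\leq-\rho_2(V_t-K^2).
	\end{equation}
	By the upper bound, $e^{\rho_2t}(V_t-K^2)$ is nonincreasing.
	Hence $V_t\leq\max\{V_0,K^2\}$, and $\{t:V_t>K^2\}=[0,\tau)$ for some $\tau\in[0,\infty]$.
	By the lower bound, $a_t^2\geq e^{-\rho_2t}a_0^2$, so $a_t^{2p}\geq e^{-2\rho_1t}a_0^{2p}$ because $p\rho_2\leq2\rho_1$.
	Solving the linear equation for $M$ gives $\lvert M_t\rvert\leq e^{-\rho_1t}\lvert M_0\rvert+K$.
	As also $a_t^{2p}\geq\varepsilon^p$, we obtain $M_t^2\leq2e^{-2\rho_1t}M_0^2+2K^2\leq Ha_t^{2p}$.
	This proves (i).

	For (ii), the product rule and $a_t^2=V_t+\varepsilon$ give
	\begin{equation*}
		\frac{\mathrm d}{\mathrm dt}\frac{M_t^2}{2\rho_1a_t}
		=\frac{M_t(g_t-M_t)}{a_t}-\frac{\alpha M_t^2(g_t^2-V_t)}{a_t^3}
		=\frac{g_tM_t}{a_t}-D_t+R_t.
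	\end{equation*}
	The lower bound for $D_t$ follows from $\varepsilon+(1-\alpha)V_t\geq\beta K^2-\beta V_t\geq-\beta(V_t-K^2)_+$.

	For (iii), we may suppose that $\beta>0$, in which case $p<1/2$.
	The error vanishes outside $[0,\tau)$.
	On that interval, $0<V_t-K^2\leq-\dot V_t/\rho_2$ by \eqref{eq:v-inequality}.
	Using (i) and substituting $v=V_t$, we find
	\begin{equation*}
		\int_0^\infty R_t\dd t
		\leq\frac{\beta H}{\rho_2}\int_0^\tau(V_t+\varepsilon)^{p-3/2}(-\dot V_t)\dd t
		\leq\frac{\beta H}{\rho_2}\int_0^\infty(v+\varepsilon)^{p-3/2}\dd v.
	\end{equation*}
	The last integral is finite because $p<1/2$.
\end{proof}

\subsection{The averaged identity}

Taking expectations cancels the term $g_tM_t/a_t$ against the change in the objective.

\begin{prop}\label{prop:energy}
	The energy $\FF(\mu_t)$ has a finite limit as $t\to\infty$, and
	\begin{equation}\label{eq:square-integrable}
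		\int_0^\infty(g_{t,i}M_{t,i})^2\dd t<\infty
		\qquad\text{almost surely, for }1\leq i\leq d.
	\end{equation}
\end{prop}

\begin{proof}
	Lemma~\ref{lem:pathwise}(i) gives the integrable bound
	\begin{equation}\label{eq:domination}
		\frac{M_{t,i}^2}{a_{t,i}^{2r}}\leq\varepsilon^{p-r}H_i,
		\qquad t\geq0,\quad r\geq p.
	\end{equation}
	For $r=1$, the left-hand side is $\dot X_{t,i}^2$.
	The chain rule therefore applies to $X$, and with Fubini's theorem it gives
	\begin{equation*}
		Q(\mu_t^x)-Q(\mu_0^x)=-\EE\sum_i\int_0^t\frac{g_{s,i}M_{s,i}}{a_{s,i}}\dd s.
	\end{equation*}
	Now integrate the identity in \eqref{eq:pathwise-energy} over $[0,t]$.
	By \eqref{eq:domination} with $r=1/2$ and $r=1$, and by Lemma~\ref{lem:pathwise}(iii), every term other than $\int_0^tD_s\dd s$ is an integrable random variable, so that term is too.
	Summing over coordinates, taking expectations, and adding the last display yields
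	\begin{equation*}
		\FF(\mu_t)+\EE\sum_i\int_0^tD_{s,i}\dd s
		=\FF(\mu_0)+\EE\sum_i\int_0^tR_{s,i}\dd s.
	\end{equation*}
	The right-hand side increases to a finite limit by Lemma~\ref{lem:pathwise}(iii).
	On the left, $\FF(\mu_t)\geq Q(\mu_t^x)$ is bounded below and the second term is nondecreasing.
	Hence the second term has a finite limit, and so does $\FF(\mu_t)$.

	By monotone convergence, $\int_0^\infty D_{t,i}\dd t<\infty$ almost surely.
	Since $a_{t,i}$ is bounded in time along almost every path, the inequality in \eqref{eq:pathwise-energy} gives \eqref{eq:square-integrable}.
\end{proof}

\section{Proof of the convergence theorem: pathwise analysis}\label{sec:proof}

We show in turn that the momentum, the force, and the second-moment variable tend to zero.
The limit points can then be identified directly.

\subsection{Decay of the momentum}

\begin{lem}\label{lem:momentum}
	As $t\to\infty$, $M_t\to0$ almost surely, and $\mathcal A_r(\mu_t)\to0$ for every $r\geq p$.
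\end{lem}

\begin{proof}
	Fix a coordinate and a path for which \eqref{eq:square-integrable} holds.
	For $s\leq t$, solving \eqref{eq:key} and applying the Cauchy--Schwarz inequality gives
	\begin{align*}
		M_t^2
		&=e^{-2\rho_1(t-s)}M_s^2+2\rho_1\int_s^te^{-2\rho_1(t-u)}g_uM_u\dd u\\
		&\leq e^{-2\rho_1(t-s)}M_s^2+\left(\rho_1\int_s^\infty(g_uM_u)^2\dd u\right)^{1/2}.
	\end{align*}
	Letting $t\to\infty$ and then $s\to\infty$ proves the first claim.
	The second follows by dominated convergence, using $a_{t,i}^2\geq\varepsilon$ and \eqref{eq:domination}.
\end{proof}

\subsection{Decay of the force}

Tightness enters at this point.
It makes $\mathcal O$ compact, so that
\begin{equation}\label{eq:uniform-continuity}
	G\text{ is uniformly continuous on }\mathcal O\times\{\lvert x\rvert\leq L\}
	\text{ for every }L<\infty.
\end{equation}

\begin{lem}\label{lem:force}
	As $t\to\infty$, $\EE\lvert g_t\rvert^2\to0$, and $V_t\to0$ in probability.
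\end{lem}

\begin{proof}
	Fix $s\in[0,1]$.
	By Lemma~\ref{lem:momentum}, almost surely,
	\begin{equation}\label{eq:increments}
		\lvert X_{t+s}-X_t\rvert\leq\varepsilon^{-1/2}\sup_{u\geq t}\lvert M_u\rvert\longrightarrow0,
	\end{equation}
	and then $\dBL(\mu_{t+s}^x,\mu_t^x)\to0$ by \eqref{eq:coupling}.
	Applying \eqref{eq:uniform-continuity} with radius $L+1$ shows that $\lvert g_{t+s}-g_t\rvert\mathbf 1_{\{\lvert X_t\rvert\leq L\}}\to0$ almost surely.
	Since $\lvert g\rvert\leq\sqrt dK$, it follows that
	\begin{equation*}
		\limsup_{t\to\infty}\EE\lvert g_{t+s}-g_t\rvert
		\leq2\sqrt dK\sup_{t\geq0}\PP(\lvert X_t\rvert>L).
	\end{equation*}
	Letting $L\to\infty$ and using tightness gives $\EE\lvert g_{t+s}-g_t\rvert\to0$.

	Next, integrating the momentum equation over $[t,t+1]$ gives
	\begin{equation}\label{eq:window}
		g_t=\int_0^1(g_t-g_{t+s})\dd s+\int_0^1M_{t+s}\dd s+\frac{M_{t+1}-M_t}{\rho_1}.
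	\end{equation}
	The first term tends to zero in $L^1$, by bounded convergence in $s$.
	The other two tend to zero almost surely.
	Thus $g_t\to0$ in probability, and in $L^2$ because $g$ is bounded.

	Finally, $V_t=e^{-\rho_2t}V_0+\rho_2\int_0^te^{-\rho_2s}g_{t-s}^2\dd s$.
	The first term tends to zero almost surely, and the second tends to zero in $L^1$ by dominated convergence in $s$.
\end{proof}

\subsection{Identification of limit points}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	Lemmas~\ref{lem:momentum} and~\ref{lem:force} give (iv) and the first two limits in (ii).
	The energy converges by Proposition~\ref{prop:energy}, and $\FF(\mu_t)-Q(\mu_t^x)=\mathcal A_{1/2}(\mu_t)/(2\rho_1)\to0$.
	This completes (ii).

	For (i), Lemma~\ref{lem:pathwise}(i) bounds $M_t$ and $V_t$ by finite random variables that do not depend on $t$.
	As the position laws are tight, so is $(\mu_t)_{t\geq0}$.
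	Suppose that $t_n\to\infty$ and $\nu_n\defeq\mu_{t_n}^x\Longrightarrow\nu$.
	By \eqref{eq:uniform-continuity}, $G(\nu_n,\cdot)\to G(\nu,\cdot)$ uniformly on compact sets.
	For every continuous $\psi$ with compact support, Lemma~\ref{lem:force} therefore gives
	\begin{equation*}
		\int\psi\,\lvert G(\nu,\cdot)\rvert^2\dd\nu
		=\lim_{n\to\infty}\int\psi\,\lvert G(\nu_n,\cdot)\rvert^2\dd\nu_n=0,
	\end{equation*}
	so $\nu\in\mathcal C$.
	Since $(M_t,V_t)\to0$ in probability, every limit point of $\mu_t$ thus lies in $\mathcal S$.
	By Prokhorov's theorem, every sequence of times tending to infinity has a subsequence along which $\mu_t$ converges to such a point.
	Hence $\dBL(\mu_t,\mathcal S)\to0$.

	For (iii), the limit points of $\mu_t^x$ form the set $\bigcap_{n\geq1}\overline{\{\mu_t^x:t\geq n\}}$.
	The sets in this decreasing intersection are compact, and they are connected because $t\mapsto\mu_t^x$ is continuous.
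	The intersection is therefore nonempty and connected.
	We have just seen that it lies in $\mathcal C\cap\mathcal O$, so it consists of a single law $\nu_\infty$.
	By (i), the tight family $(\mu_t)$ has $\nu_\infty\otimes\delta_0\otimes\delta_0$ as its only limit point, and so converges to it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lipschitz}]
	Proposition~\ref{prop:energy}, Lemma~\ref{lem:momentum}, and \eqref{eq:increments} did not use tightness.
	For $0\leq s\leq1$,
	\begin{equation*}
		\WW_1(\mu_{t+s}^x,\mu_t^x)
		\leq\int_t^{t+1}\EE\lvert\dot X_u\rvert\dd u
		\leq\sup_{u\geq t}\mathcal A_1(\mu_u)^{1/2}\longrightarrow0.
	\end{equation*}
	With \eqref{eq:increments} and the Lipschitz bound, this gives $\sup_{0\leq s\leq1}\lvert g_{t+s}-g_t\rvert\to0$ almost surely.
	Then $g_t\to0$ almost surely by \eqref{eq:window}, and the same holds for $V_t$ by the formula at the end of the proof of Lemma~\ref{lem:force}.
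	Bounded convergence gives $\EE\lvert g_t\rvert^2\to0$, and the rest of Theorem~\ref{thm:main}(ii) follows as before.
\end{proof}

\end{document}
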